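# PRINCIPAL ANGLES BETWEEN RANDOMLY PERTURBED SUBSPACES ARE WELL CONDITIONED IN EVERY FIXED SCALAR PRODUCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation estimates for principal angles in an $A$-based scalar product deteriorate with the condition number of $A$, and in the worst case they must. We prove that this dependence disappears when the $n$-by-$p$ and $n$-by-$q$ basis matrices, $p\ge q$, carry independent Gaussian noise of standard deviation $\sigma$. The matrix $A$ is arbitrary, but fixed independently of the noise. With probability at least $1-\gamma$, the sine and the cosine of any given nontrivial angle, however small, have *relative* sensitivity $O(\sqrt p/(\sigma\gamma))$ to perturbations of the bases. The order is optimal, and neither the bound nor the neighborhood in which it holds depends on $A$ or $n$. For absolute errors, we find the exact supremum of the expected condition number of a column-space over all scalar products. Without any randomness, we also bound the total variation of the angles along linear and geodesic paths of scalar products in terms of dimensions alone, with constants that are sharp for $p=q$.

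**Key words.** principal angles, canonical correlations, scalar product, perturbation analysis, relative accuracy, smoothed analysis, total variation

## 1. Introduction.

Fix a real symmetric positive definite matrix $A$ of order $n$, and put $K=A^{1/2}$. Let $F\in R^{n\times p}$ and $G\in R^{n\times q}$ have full column rank, where $n>p\ge q\ge1$. If $Q_F$ and $Q_G$ are $A$-orthonormal bases of their column-spaces, the singular values of $Q_F^TAQ_G$ are the cosines of the *principal angles*
$$0\le\theta_1^A(F,G)\le\dots\le\theta_q^A(F,G)\le\pi/2 .$$
These are the Euclidean angles between the column-spaces of $KF$ and $KG$ [11, Theorem 4.2]. Any other factor with $K^TK=A$ gives the same angles. The angles with $k\le p+q-n$ vanish for reasons of dimension, and we call the others *nontrivial*. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the sum of singular values.

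The perturbation theory for $A=I$ is developed in [3, 9, 20]. Knyazev and Argentati [11] extend it to general $A$. Up to factors not exceeding one, they bound the absolute change of every sine and cosine by
$$\frac{\|K(\widetilde F-F)\|}{s_{\min}(KF)}+\frac{\|K(\widetilde G-G)\|}{s_{\min}(KG)}.\tag{1.1}$$
Their two main concerns are ill-conditioned scalar products and small angles, and (1.1) settles neither. It can exceed its Euclidean counterpart by the factor $\operatorname{cond}(A)^{1/2}$. It also gives no control of the relative error of a tiny sine or cosine, which is not bounded in general [9, 11].

Comparisons of angles in two scalar products [1, 10, 12] likewise depend on how far apart the scalar products are. For *diagonal* $A$, Stewart [18] bounds the $A$-orthogonal projectors onto a fixed subspace uniformly in $A$. For Gaussian $F$, the expected *logarithm* of his constant is $O(\min\{p\log n,n\})$ [19]. Polynomial bounds for condition numbers of randomly perturbed matrices are known in the Euclidean and componentwise settings [2, 4, 5, 17]. We know of no such result for principal angles that is uniform in the scalar product.

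Call a random matrix *$\sigma$-Gaussian* if its entries are independent normal variables with variance $\sigma^2$ and arbitrary means. We show that for such bases $A$ can be removed from the perturbation theory altogether. Section 2 explains the effect in the plane.

In Section 3, we treat an arbitrary random $F$. Within a factor of two, we identify the expected perturbation of its column-space, in the worst scalar product, with the probability that a square compression of $F$ is nearly singular.

In Section 4, we prove that for $\sigma$-Gaussian $F$ the expected condition number of the column-space has the exact supremum
$$\frac{\pi}{\sqrt2\,\sigma}\,\frac{\Gamma((p+1)/2)}{\Gamma(p/2)}<\frac{\pi\sqrt p}{2\sigma}$$
over all $n$, all $A$ and all means.

Section 5 contains the main result. Let $F$ and $G$ be independent and $\sigma$-Gaussian, and let $\theta_k$ be nontrivial. With probability at least $1-\gamma$, both $\log\sin\theta_k$ and $\log\cos\theta_k$ are Lipschitz with constant $O(\sqrt p/(\sigma\gamma))$ on an explicit neighborhood of $(F,G)$. The proof rests on a stability estimate for the supremum of an arbitrary family of determinants, in which the size of the family does not appear.

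In Section 6, the subspaces are deterministic and the scalar product moves, as in the last experiment of [11]. The total variation of the angles is at most $\frac\pi2(p+q)$ along a segment and at most $\frac\pi2\big(p(n-p)+q(n-q)\big)$ along a geodesic.

Three restrictions apply to Sections 3–5. The matrix $A$ may depend on the means, but not on the noise. The angles in question are those of the noisy matrices, whose further perturbations may be adversarial. Finally, the results concern the sensitivity of the problem, not the round-off errors of a particular algorithm.

## 2. An Example In The Plane.

Let $A=\operatorname{diag}(a_1,a_2)$ and $F=r(\cos\varphi,\ \sin\varphi)^T$, and let $\psi$ be the polar angle of $KF$. To first order, the largest $A$-based angle produced by a perturbation of norm $\varepsilon$ is $\varepsilon$ times
$$\frac1r\,\frac{d\psi}{d\varphi}=\frac{\sqrt{a_1a_2}}{r\,(a_1\cos^2\varphi+a_2\sin^2\varphi)}.\tag{2.1}$$
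The maximum over $\varphi$ is $\operatorname{cond}(A)^{1/2}/r$, so no worst-case estimate can be free of $A$. However, the mean over $\varphi$ is $1/r$, because $\psi$ makes exactly one turn. If $F$ is $\sigma$-Gaussian with mean zero, then (2.1) has expectation $\sqrt{\pi/2}/\sigma$ for every $A$.

Now take $A=\operatorname{diag}(1,d^2)$ and a second line with polar angle $\varphi'$. For generic lines and $d\to0$, the angle between them is asymptotic to $d\,|\tan\varphi-\tan\varphi'|$. The small factor $d$ cancels from the relative change caused by moving the lines. In contrast, adding $d^2I$ to $A$ multiplies the angle by about $\sqrt2$. Thus additive errors in $A$ itself cannot be covered by a uniform relative estimate.

Our results cannot be obtained by averaging (1.1). For $p\ge2$ and $A=\operatorname{diag}(1,d^2,\dots,d^2)$ with $d\le1$, every $F$ satisfies $\|K\|/s_{\min}(KF)\ge1/(d\|F\|)$.

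## 3. Reduction To The Smallest Singular Value.

For $F$ and $\widetilde F$ of rank $p$, let $\theta^A_{\max}(F,\widetilde F)$ be the largest principal angle and $\theta^A_{\rm sum}(F,\widetilde F)$ the sum of the angles. Suprema over perturbations in this section include only matrices of rank $p$.

The first lemma is known [14, 16]. We prove it in the form that we need, which allows unequal dimensions.

**LEMMA 3.1.** *Let $\mathcal X(t)$, $a\le t\le b$, be an analytic path of subspaces with orthogonal projectors $P(t)$, and put $V=(I-P)P'P$. Between $t=a$ and $t=b$, each Euclidean angle between $\mathcal X(t)$ and a fixed subspace $\mathcal G$ changes by at most $\int\|V\|\,dt$. The sum of the absolute changes is at most $\int\|V\|_*\,dt$. Consequently,*
$$\max_k|\theta_k^A(\widetilde F,\widetilde G)-\theta_k^A(F,G)|\le\theta^A_{\max}(F,\widetilde F)+\theta^A_{\max}(G,\widetilde G),\tag{3.1}$$
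$$\sum_k|\theta_k^A(\widetilde F,\widetilde G)-\theta_k^A(F,G)|\le\theta^A_{\rm sum}(F,\widetilde F)+\theta^A_{\rm sum}(G,\widetilde G).\tag{3.2}$$

*Proof.* Choose analytic orthonormal eigenvectors $v_k$ of the compression of $P$ to $\mathcal G$, with eigenvalues $\cos^2\theta_k$. A nonconstant branch has $0<\theta_k<\pi/2$ except at finitely many points. There we write $v_k=u_k\cos\theta_k+w_k\sin\theta_k$, with orthonormal systems $u_k\in\mathcal X$ and $w_k\in\mathcal X^\perp$. The identity $(\cos^2\theta_k)'=v_k^TP'v_k$ gives $|\theta_k'|=|w_k^TVu_k|$. Both integral bounds follow, since sorting the branches increases neither distance.

For (3.1) and (3.2), multiply the matrices by $K$ and move one subspace at a time. Rotate its principal vectors uniformly onto those of its perturbation during $0\le t\le1$. The nonzero singular values of $V$ are then the nonzero angles of rotation. □

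Hence absolute errors can be studied for one subspace at a time. We use the classical fact that a random hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$, see, e.g., [8].

**LEMMA 3.2.** *Let $Y=K\Omega$, where $\Omega\in R^{n\times p}$ has independent standard normal entries. For fixed $F$ and $\widetilde F$ of rank $p$,*
$$\theta^A_{\max}(F,\widetilde F)\le\pi\,\mathbb P\{\det(Y^TF)\det(Y^T\widetilde F)<0\}.$$

*Proof.* Let $U$ and $\widetilde U$ be the orthonormal bases of principal vectors for $KF$ and $K\widetilde F$. Put $Z=\Omega^TU$ and $\widetilde Z=\Omega^T\widetilde U$. Their $k$th columns are standard normal vectors with correlation $\cos\theta_k$, and different pairs of columns are independent.

Let $s=\operatorname{sign}\det$, and let $T_k$ be the Gaussian noise operator with parameter $\cos\theta_k$ acting on the $k$th column. All $T_k$ are diagonal in the Hermite basis, with eigenvalues in $[0,1]$. Therefore $c=\mathbb E\,s(Z)s(\widetilde Z)$ satisfies
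$$0\le c=\langle s,T_1\cdots T_ps\rangle\le\langle s,T_ps\rangle=1-2\theta_p/\pi .$$
The last equality is the hyperplane formula, because the determinant is linear in its last column. Depending on the orientations of the bases, the probability in the lemma is $(1-c)/2$ or $(1+c)/2$. Both are at least $\theta_p/\pi$. □

The scalar product enters the right-hand side only through the distribution of $Y$. An estimate that holds for each $Y$ therefore holds for each $A$.

**THEOREM 3.3.** *Let $F$ be any random $n$-by-$p$ matrix that has rank $p$ almost surely. For $\varepsilon>0$, put*
$$\varrho=\sup_{Q}\mathbb P\{s_{\min}(Q^TF)<\varepsilon\},$$
*where $Q\in R^{n\times p}$ has orthonormal columns. Then*
$$\frac\pi2\,\varrho\ \le\ \sup_A\ \mathbb E\sup_{\|E\|<\varepsilon}\theta^A_{\max}(F,F+E)\ \le\ \pi\varrho .$$

*Proof.* Let $Q$ be an orthonormal basis for the matrix $Y$ of Lemma 3.2. If the two determinants there have opposite signs for $\widetilde F=F+E$, then $Q^T(F+tE)$ is singular for some $t\in(0,1)$. Thus, for each $F$, the inner supremum is at most $\pi\,\mathbb P_Y\{s_{\min}(Q^TF)<\varepsilon\}$. Fubini's theorem gives the upper bound.

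The probability defining $\varrho$ is lower semicontinuous in $Q$. For almost every $Q$, the matrix $Q^TF$ is almost surely nonsingular, so it suffices to treat such $Q$. Suppose that $0<s_{\min}(Q^TF)<\varepsilon$. There is an $E$ with $\|E\|<\varepsilon$ for which $Q^T(F+E)$ has rank $p-1$, with null vector $a$. If $(F+E)a=0$, add to $E$ a small matrix $za^T$ with $z\ne0$ and $Q^Tz=0$. Then $F+E$ has rank $p$, and its range contains a nonzero vector orthogonal to $Q$.

Take $K=QQ^T+d(I-QQ^T)$. As $d\to0$, the range of $KF$ tends to that of $Q$, while the range of $K(F+E)$ still contains that vector. The largest angle tends to $\pi/2$, and Fatou's lemma gives the lower bound. □

**THEOREM 3.4.** *The following estimates hold for every fixed $A$.*

*(a) If $F$ is $\sigma$-Gaussian, then*
$$\mathbb E\sup_{\|E\|<\varepsilon}\theta^A_{\max}(F,F+E)\le\pi\sqrt p\,\varepsilon/\sigma .$$

*(b) Let $F_0$ have rank $p$ and $m$ nonzero entries. Obtain $F$ by multiplying these entries by $1+\sigma\xi_i$, where the $\xi_i$ are independent and uniform on $[-1,1]$. Then, with the constraint understood entrywise,*
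$$\mathbb E\sup_{|E|\le\varepsilon|F_0|}\theta^A_{\max}(F,F+E)\le2\pi m\,\varepsilon/\sigma .$$

*Proof.* A real $\sigma$-Gaussian matrix $Z$ of order $p$ satisfies $\mathbb P\{s_{\min}(Z)<\varepsilon\}\le\sqrt p\,\varepsilon/\sigma$, as conjectured in [17] and proved in [2]. With $Z=Q^TF$, this gives (a).

For (b), fix $Y$ with $\det(Y^TF_0)\ne0$. The nonzero polynomial $f(\xi)=\det(Y^TF)$ is affine in each variable. Put $\eta=\varepsilon/\sigma$. Let $\mathcal O_i$ be the set of $\xi\in R^m$ for which $f$ has no zero on the box obtained by varying the first $i$ coordinates by at most $\eta$. The set $\mathcal O_0$ has probability one.

A section of $\mathcal O_{i-1}$ along the $i$th coordinate is a union of at most two intervals, one for each sign of $f$ on the box. Passing to $\mathcal O_i$ removes length at most $4\eta$, and hence probability at most $2\eta$. Thus an admissible $E$ can change the sign of $f$ with probability at most $2m\eta$. Apply Lemma 3.2 and Fubini's theorem. □

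**REMARK 3.1.** *Part (b) depends on neither the conditioning nor the scaling of $F_0$, cf. [11, Remark 5.4].*

## 4. The Exact Constant For Absolute Errors.

Define the condition number of the column-space by
$$c_A(F)=\limsup_{E\to0}\frac{\theta^A_{\rm sum}(F,F+E)}{\|E\|}.$$
By (3.2), it controls the sum of the first-order errors in all angles. For a standard normal vector $g\in R^p$, put
$$\beta_p=\mathbb E\|g\|=\sqrt2\,\frac{\Gamma((p+1)/2)}{\Gamma(p/2)}<\sqrt p .$$

**THEOREM 4.1.** *For every fixed $A$ and every $\sigma$-Gaussian $F\in R^{n\times p}$,*
$$\mathbb E\,c_A(F)\le\frac{\pi\beta_p}{2\sigma}.$$
*For each $p$ the constant is best possible, already for $n=p+1$, where $\theta^A_{\rm sum}=\theta^A_{\max}$.*

*Proof.* Let $P$ be the orthogonal projector onto the range of $KF$, and put
$$M=F^TAF,\qquad S=K(I-P)K=A-AFM^{-1}F^TA .$$
To first order, the angles between $F$ and $F+E$ are the singular values of $(I-P)KEM^{-1/2}$. Hence
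$$c_A(F)=\max_{\|E\|=1}\|(I-P)KEM^{-1/2}\|_*\le\sqrt{\operatorname{tr}S}\,\sqrt{\operatorname{tr}M^{-1}}.\tag{4.1}$$

For positive semidefinite $X$, let $\ell(X)=\mathbb E\sqrt{g^TXg}$, with $g$ standard normal of the appropriate size. Concavity of the square root, applied in an eigenbasis, gives $\ell(X)\ge\sqrt{2/\pi}\sqrt{\operatorname{tr}X}$. Therefore
$$c_A(F)\le\frac\pi2\,\ell(S)\,\ell(M^{-1}),\qquad \ell(M^{-1})=\beta_p\,\mathbb E_e\sqrt{e^TM^{-1}e},\tag{4.2}$$
where $e$ is uniform on the unit sphere. It remains to prove, for each unit vector $e$, that
$$\mathbb E\Big[\ell(S)\sqrt{e^TM^{-1}e}\Big]\le1/\sigma.\tag{4.3}$$

Multiplying $F$ on the right by an orthogonal matrix preserves $S$ and the $\sigma$-Gaussian property, so we may take $e=e_1$. Write $F=[f\ F_2]$, condition on $F_2$, and put
$$B=A-AF_2(F_2^TAF_2)^{-1}F_2^TA,\qquad b=\sqrt{f^TBf},$$
with $B=A$ if $p=1$. Schur complement formulas give $e^TM^{-1}e=b^{-2}$ and $S=B-Bff^TB/b^2$.

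We now estimate one probability in two ways, as in Crofton's formula, cf. [7]. Let $y$ be a centered normal vector with covariance $B$, independent of $f$. Given $y$, the variable $y^Tf/\|y\|$ is normal with variance $\sigma^2$, so
$$\mathbb P\{|y^Tf|\le\tau\|y\|\}\le\sqrt{2/\pi}\;\tau/\sigma .$$
Given $f$, write $y=y_0+\zeta Bf/b$, where $y_0$ has covariance $S$ and $\zeta$ is an independent standard normal variable. Then $y^Tf=\zeta b$, and the same event occurs whenever
$$|\zeta|\le\frac{\tau\|y_0\|}{b+\tau\|Bf\|/b}.$$
Divide by $\tau$ and let $\tau\to0$. Since $\mathbb E[\,\|y_0\|\mid f\,]=\ell(S)$, Fatou's lemma yields $\mathbb E[\ell(S)/b]\le1/\sigma$. This is (4.3).

For sharpness, let $n=p+1$ and let $F$ have mean zero. Then $S$ has rank one and $c_A(F)=\sqrt{\operatorname{tr}S}\,\|M^{-1/2}\|$. The matrix $B$ has two nonzero eigenvalues $a_1,a_2$. If $f_1,f_2$ are the corresponding coordinates of $f$, then $\operatorname{tr}S=a_1a_2(f_1^2+f_2^2)/b^2$. Thus $\sqrt{\operatorname{tr}S}/b$ is exactly (2.1), and for every $A$,
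$$\mathbb E\big[\sqrt{\operatorname{tr}S}\;\ell(M^{-1})\big]=\sqrt{\pi/2}\;\beta_p/\sigma.\tag{4.4}$$

Let $\mu$ be the second largest singular value of $M^{-1/2}$, with $\mu=0$ if $p=1$. We have $\ell(M^{-1})\le\sqrt{2/\pi}\,\|M^{-1/2}\|+\sqrt p\,\mu$. By (4.4), it suffices to make $\mathbb E[\mu\sqrt{\operatorname{tr}S}]$ tend to zero.

Take $A=\operatorname{diag}(1,\dots,1,d^2)$ with $d\to0$. If $\nu$ is a unit normal to the range of $F$, then $\operatorname{tr}S=1/(\nu^TA^{-1}\nu)$. This is at most one and tends to zero almost surely. For $p\ge2$, we also have $\mu\le1/s_{\min}(F_3)$, where $F_3$ consists of the first $p-1$ rows of $F$. The last quantity is at most the sum of the reciprocal distances from each row of $F_3$ to the span of the others. Each distance is the norm of a normal vector in the plane, so this sum is integrable. Dominated convergence completes the proof. □

## 5. Relative Errors Of Sines And Cosines.

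Call $f(X)=\det(Y^TX)$, where $X,Y\in R^{n\times p}$, a *determinantal form*. Its gradient $\nabla f(X)$ is an $n$-by-$p$ matrix. We write $\operatorname{vol}(X)=\det(X^TX)^{1/2}$ and $h_p=1+\frac12+\dots+\frac1p$. Empty determinants and products equal one.

The next lemma is the main tool. We choose an extremal member of a family after exposing only part of the randomness, as in the isolation lemma [13]. We then average over subspaces, which extends the use of a random direction in [17].

**LEMMA 5.1.** *Let $N(X)=\sup|f(X)|$ over a family of determinantal forms, not all zero, whose matrices $Y$ lie in a bounded set. Let $F$ be $\sigma$-Gaussian and $L>0$. With probability at least $1-16\sqrt p/(\sigma L)$, every $f$ in the family and every $E\in R^{n\times p}$ satisfy*
$$|f(F+E)|\le e^{Lh_p\|E\|}N(F),\qquad\|\nabla f(F+E)\|\le L\,e^{Lh_p\|E\|}N(F).\tag{5.1}$$

*Proof.* Discard the zero forms. Write each remaining one as $f(X)=c\det(Q^TX)$, with $c>0$ and $Q^TQ=I$, and let $s_1\le\dots\le s_p$ be the singular values of $Q^TF$. Define
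$$D_k=\sup_f\ c\,s_{k+1}\cdots s_p,\qquad k=0,\dots,p .$$
Thus $D_0=N(F)$, which is almost surely positive. We first prove that, with the stated probability,
$$D_k\le\frac{L^k}{k!}\,D_0,\qquad k=0,\dots,p.\tag{5.2}$$

*Step 1: a single determinant.* A $\sigma$-Gaussian matrix $Z$ of order $k\ge1$ satisfies
$$\mathbb P\{|\det Z|\le x\}\le m_kx/\sigma^k,\qquad m_k=2^{1-k/2}/\Gamma(k/2).\tag{5.3}$$
Indeed, $|\det Z|$ is the product of the distances from each column to the span of the preceding ones. Conditionally, these are norms of $\sigma$-Gaussian vectors in dimensions $k,k-1,\dots,1$, and such a norm is stochastically smallest when the mean is zero. The last distance is at most $y$ with probability at most $\sqrt{2/\pi}\,y/\sigma$. In dimension $i\ge2$, the expected reciprocal distance is at most $\Gamma((i-1)/2)/(\sqrt2\,\sigma\,\Gamma(i/2))$. Multiplying these bounds gives (5.3).

*Step 2: a fixed splitting of the columns.* Let $[U\ W]$ be an orthogonal matrix of order $p$, where $U$ has $k$ columns. Put
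$$R_W=\sup_f\ c\operatorname{vol}(Q^TFW).$$
Condition on $FW$, which is independent of $FU$, and choose a form that nearly attains $R_W$. For this form,
$$D_0\ge|f(F)|=c\operatorname{vol}(Q^TFW)\,|\det(O^TQ^TFU)|,$$
where $O\in R^{p\times k}$ is an orthonormal basis of the orthogonal complement of the range of $Q^TFW$. The last matrix is conditionally $\sigma$-Gaussian. By (5.3),
$$\mathbb P\{R_W>tD_0\}\le m_k/(\sigma^kt).\tag{5.4}$$

*Step 3: a random splitting.* Now let $[U\ W]$ be Haar distributed and independent of $F$. Fix $F$ with $D_k>tD_0$, and choose a form with $c\,s_{k+1}\cdots s_p>tD_0$. Let $V_1$ contain the right singular vectors of $Q^TF$ for $s_1,\dots,s_k$, and let $V_2$ contain the others. Complementary minors of an orthogonal matrix have equal moduli, so
$$\operatorname{vol}(Q^TFW)\ge s_{k+1}\cdots s_p\,|\det(V_2^TW)|=s_{k+1}\cdots s_p\,|\det(V_1^TU)| .$$

The last factor is distributed as $|\det(V_1^T\Omega)|/\operatorname{vol}(\Omega)$, where $\Omega\in R^{p\times k}$ is standard normal. By (5.3), the numerator is at least $1/(4m_k)$ with probability at least $3/4$. By Hadamard's and Markov's inequalities, the denominator is at most $2p^{k/2}$ with probability at least $3/4$. Thus $R_W>tD_0/(8m_kp^{k/2})$ with conditional probability at least $1/2$. Together with (5.4), this gives
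$$\mathbb P\{D_k>tD_0\}\le16\,m_k^2\,p^{k/2}/(\sigma^kt).$$

Set $t=L^k/k!$ and $x=\sqrt p/(\sigma L)$. We may assume that $x\le1/16$. The duplication formula for $\Gamma$ gives
$$m_k^2\,k!=\sqrt{2/\pi}\;k\beta_k\le0.8\,k^{3/2}\le0.8\cdot3^{k-1}.$$
Summing over $k\ge1$, we see that (5.2) fails with probability at most $16\cdot0.8\,x/(1-3x)\le16x$.

*Step 4: (5.2) implies (5.1).* Fix a form, and put $z_j=j/L$ and $\Delta=D_0/(c\,z_1\cdots z_p)$. By (5.2),
$$\prod_{j>k}(s_j/z_j)\le\Delta,\qquad k=0,\dots,p.\tag{5.5}$$
In particular, $\Delta\ge1$. By continuity we may assume that $\varepsilon=\|E\|>0$. Put $\alpha_j=s_j/(s_j+\varepsilon)$. The weighted arithmetic-geometric mean inequality gives, with $0^0=1$,
$$\frac{s_j+\varepsilon}{z_j+\varepsilon}\le(s_j/z_j)^{\alpha_j}.$$
The $\alpha_j$ are nondecreasing. Hence $\prod_{j>i}(s_j/z_j)^{\alpha_j}$ is a product of left-hand sides of (5.5), raised to nonnegative powers whose sum is at most one. It is therefore at most $\Delta$. For $i=0,1$, we obtain
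$$c\prod_{j>i}(s_j+\varepsilon)\le c\,\Delta\prod_{j>i}(z_j+\varepsilon)=L^iD_0\prod_{j>i}\Big(1+\frac{\varepsilon L}{j}\Big)\le L^ie^{Lh_p\varepsilon}D_0 .$$
The singular values of $Q^T(F+E)$ are at most $s_j+\varepsilon$. The value $|f(F+E)|$ is $c$ times their product, and $\|\nabla f(F+E)\|$ is $c$ times the product of the $p-1$ largest. This proves (5.1). □

We next express sines and cosines through such suprema. Let $N_j^{\cos}(F,G)$ be $\operatorname{vol}(KF)\operatorname{vol}(KG)$ times the product of the $j$ largest cosines. Define $N_j^{\sin}(F,G)$ in the same way, using the $j$ largest sines. Whenever the denominators are nonzero,
$$\cos\theta_k=N_k^{\cos}/N_{k-1}^{\cos},\qquad\sin\theta_k=N^{\sin}_{q-k+1}/N^{\sin}_{q-k}.\tag{5.6}$$

**LEMMA 5.2.** *Let $0\le j\le q$, and for the sine assume that $p+j\le n$. Then*
$$N_j^{\cos}=\max\left|\det\begin{pmatrix}F^TAG&F^TKY_1\\Y_2^TKG&0\end{pmatrix}\right|,\qquad N_j^{\sin}=\max\left|\det\begin{pmatrix}Y_3^TKF&Y_3^TKG\\0&Y_2^TKG\end{pmatrix}\right|,$$
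*where $Y_1,Y_2,Y_3$ range over matrices with $p-j$, $q-j$ and $p+j$ orthonormal columns, respectively. Each determinant is a determinantal form in $F$ for fixed $G$, and in $G$ for fixed $F$.*

*Proof.* Both sides scale in the same way under changes of bases. We may therefore assume that $KF=U=[U_1\ U_2]$ and $KG=V=[V_1\ V_2]$ have orthonormal columns, where $U_1$ and $V_1$ have $j$ columns. For given $Y_1$ and $Y_2$, we may also arrange that $Y_1^TU_1=0$ and $Y_2^TV_1=0$.

Up to sign, the first determinant is then
$$\det(U_1^TV_1)\det(U_2^TY_1)\det(Y_2^TV_2).$$
Its modulus is at most the product of the $j$ largest singular values of $U^TV$. Equality holds for the corresponding principal vectors, with $Y_1=U_2$ and $Y_2=V_2$.

Up to sign, the second determinant is $\det(Y_3^T[U\ V_1])\det(Y_2^TV_2)$. Its modulus is at most $\operatorname{vol}((I-UU^T)V_1)$, and hence at most the product of the $j$ largest sines. For equality, let $V_1$ consist of the corresponding principal vectors, let $Y_2=V_2$, and let the range of $Y_3$ contain that of $[U\ V_1]$.

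Finally, as a function of either matrix argument $X$, each determinant is $\pm\det[B^TX\ \ C]$, with $B$ and $C$ independent of $X$. This vanishes if $C$ is rank deficient. Otherwise it equals $\pm\operatorname{vol}(C)\det((BO)^TX)$, where $O$ is an orthonormal basis of the orthogonal complement of the range of $C$. □

We can now prove the main result.

**THEOREM 5.3.** *Let $A$ be any fixed symmetric positive definite matrix, and let $F\in R^{n\times p}$ and $G\in R^{n\times q}$, $p\ge q$, be independent and $\sigma$-Gaussian. Fix a nontrivial index $k$ and $0<\gamma<1$, and put*
$$\Lambda=\frac{768\sqrt p}{\sigma\gamma},\qquad r=\frac1{4\Lambda h_p}.$$
*With probability at least $1-\gamma$, all matrices with $\|\widetilde F-F\|\le r$ and $\|\widetilde G-G\|\le r$ have full column rank and satisfy*
$$\left|\log\frac{\sin\theta_k^A(\widetilde F,\widetilde G)}{\sin\theta_k^A(F,G)}\right|\le\Lambda\big(\|\widetilde F-F\|+\|\widetilde G-G\|\big),$$
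$$\left|\log\frac{\cos\theta_k^A(\widetilde F,\widetilde G)}{\cos\theta_k^A(F,G)}\right|\le\Lambda\big(\|\widetilde F-F\|+\|\widetilde G-G\|\big).$$

*Proof.* Put $L=\Lambda/4$ and $\omega=e^{Lh_pr}=e^{1/16}$. Let $\mathcal B_F$ and $\mathcal B_G$ be the two balls of radius $r$. Let $N=\max|f|$ be one of the four functions in (5.6), extended to all matrices by Lemma 5.2. The value $N_0=N(F,G)$ is almost surely positive.

Conditioning each time on the other matrix, apply Lemma 5.1 to
$$N(\cdot,G),\qquad\sup_{\widetilde F\in\mathcal B_F}N(\widetilde F,\cdot),\qquad\sup_{\widetilde G\in\mathcal B_G}N(\cdot,\widetilde G).$$
Each is the supremum of a bounded family of determinantal forms. Each application fails with probability at most $\gamma/12$, so with probability at least $1-\gamma$ all twelve succeed. We work on this event.

The first application gives $N(\widetilde F,G)\le\omega N_0$ on $\mathcal B_F$. The second and then the third give, for all $f$ and throughout $\mathcal B_F\times\mathcal B_G$,
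$$|f|\le\omega^2N_0,\qquad\|\nabla_Gf\|\le L\omega^2N_0,\qquad\|\nabla_Ff\|\le L\omega^3N_0.\tag{5.7}$$

We also need a lower bound for $N$. On a ball of radius $r$, the modulus of a form $c\det(Q^TX)$ has maximum $c\prod(s_j+r)$ and minimum at least $c\prod\max\{s_j-r,0\}$, where the $s_j$ are taken at the center. These two products add up to at least $2c\prod s_j$. Thus the minimum is at least twice the central value minus the maximum.

Choose $f$ with $|f(F,G)|=N_0$, and apply this observation first in $F$ and then in $G$. We get $|f(\widetilde F,G)|\ge(2-\omega)N_0$, and then
$$N(\widetilde F,\widetilde G)\ge|f(\widetilde F,\widetilde G)|\ge(4-2\omega-\omega^2)N_0>0.7\,N_0.\tag{5.8}$$
In particular, $\widetilde F$ and $\widetilde G$ have full rank, and $0<\theta_k<\pi/2$ on the product of the balls.

The function $\log N$ is Lipschitz there. At an interior point of differentiability, $\nabla N=\pm\nabla f$ for a maximizing $f$. Since $\omega^3<1.4$, estimates (5.7) and (5.8) bound both partial gradients of $\log N$ by $2L$ in the spectral norm. By (5.6), the partial gradients of $\log\sin\theta_k$ and $\log\cos\theta_k$ have spectral norm at most $4L=\Lambda$ almost everywhere.

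It remains to pass to the dual norm $\|\cdot\|_*$. Outside a proper algebraic set of pairs, the nontrivial angles are distinct. There $\cos\theta_k$ is a simple eigenvalue of the definite pencil
$$\begin{pmatrix}0&F^TAG\\G^TAF&0\end{pmatrix}-\lambda\begin{pmatrix}F^TAF&0\\0&G^TAG\end{pmatrix},\tag{5.9}$$
evaluated at the pair in question. If its eigenvector has blocks $a$ and $b$, the first-order change of the eigenvalue depends on increments $E_F,E_G$ only through $E_Fa$ and $E_Gb$. Each partial gradient therefore has rank at most one, so its norm $\|\cdot\|_*$ is also at most $\Lambda$. A Lipschitz function with these gradient bounds almost everywhere on the convex set $\mathcal B_F\times\mathcal B_G$ satisfies the stated inequalities. □

**REMARK 5.1.** *The constant 768 is not optimized, but the order of $\Lambda$ is optimal, even for $A=I$. Take $q=1$, $n=p+1$ and zero means, and let $\nu$ be a unit normal to the range of $F$. Then $\sin\theta_1=|\nu^TG|/\|G\|$, and an increment $E$ of $F$ changes $\nu^TG$ by $-\nu^TEF^+G$ to first order. The relative sensitivity is $\|F^+G\|/|\nu^TG|$. By the distribution of Hotelling's statistic, it is distributed as $\chi_p/(\sigma\chi_1\chi_2)$, with three independent chi variables. For $\gamma\le1/2$, this exceeds a fixed multiple of $\sqrt p/(\sigma\gamma)$ with probability at least $\gamma$.*

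**REMARK 5.2.** *Replacing $\gamma$ by $\gamma/q$ in the definition of $\Lambda$ covers all nontrivial angles at once. Replacing $A$ by $(I+E)^TA(I+E)$ is the same as replacing $F,G$ by $(I+E)F,(I+E)G$, so sufficiently small multiplicative errors in $A$ are covered too. Such errors arise from accurate rank-revealing factorizations [6].*

## 6. Changing The Scalar Product.

Now $F$ and $G$ are arbitrary fixed matrices of full column rank. For a path $A_t$, $0\le t\le1$, let $\mathrm{Var}$ be the sum over $k$ of the total variations of the functions $t\mapsto\theta_k^{A_t}(F,G)$. The endpoints $A_0$ and $A_1$ are arbitrary symmetric positive definite matrices.

We begin with segments, which include the family of shifted Hilbert matrices in [11].

**THEOREM 6.1.** *If $A_t=(1-t)A_0+tA_1$, then $\mathrm{Var}\le\frac\pi2(p+q)$. The constant is sharp for $p=q\le n/2$.*

*Proof.* For $0<\alpha<\pi/2$, the number of angles equal to $\alpha$ is the nullity of (5.9) with $A=A_t$ and $\lambda=\cos\alpha$. The determinant of this matrix has degree at most $p+q$ in $t$. For all but finitely many $\alpha$, it is nonzero at $t=0$. The nullity does not exceed the multiplicity of a root, so at most $p+q$ pairs $(k,t)$ have $\theta_k=\alpha$. Integration over $\alpha$ gives the bound, by Banach's indicatrix formula.

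For sharpness, take the two coordinate lines in the plane and $A=\begin{pmatrix}1&s\\s&1\end{pmatrix}$, with $s$ running almost from $-1$ to $1$. The angle $\arccos|s|$ has variation close to $\pi$. Take a direct sum of $p$ copies and, if $n>2p$, an identity block. □

The geodesic between the same endpoints is
$$A_t=A_0^{1/2}\big(A_0^{-1/2}A_1A_0^{-1/2}\big)^tA_0^{1/2}=A_0^{1/2}e^{2tH}A_0^{1/2},\tag{6.1}$$
where $H$ is symmetric. No degree bound is available here. Instead we use the classical decay of tangents in subspace iteration [15], for all gaps of the spectrum at once.

**LEMMA 6.2.** *Let $H$ be symmetric, let $\dim\mathcal X=p$, and let $P(t)$ be the orthogonal projector onto $e^{tH}\mathcal X$. Then*
$$\int_{-\infty}^\infty\|(I-P)P'P\|_*\,dt\le\frac\pi2\,p(n-p).$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$. Put $g_j=\lambda_j-\lambda_{j+1}$, and let $\Pi_j$ project onto the first $j$ vectors of an orthonormal eigenbasis. Then $H=\lambda_nI+\sum_{j<n}g_j\Pi_j$, and
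$$(I-P)P'P=(I-P)HP=\sum_{j<n}g_j(I-P)\Pi_jP .$$

Fix $j$, and let $\cos^2\varphi_k(t)$ be the ordered eigenvalues of the compression of $\Pi_j$ to $e^{tH}\mathcal X$. The nonzero singular values of $(I-P)\Pi_jP$ are $\sin\varphi_k\cos\varphi_k$ with $0<\varphi_k<\pi/2$. There are at most $\min\{j,n-j,p,n-p\}$ of them. The set of such indices $k$ does not depend on $t$, because $e^{tH}$ preserves the range and the kernel of $\Pi_j$.

For $s\ge0$, applying $e^{sH}$ multiplies the ratio $\|(I-\Pi_j)x\|/\|\Pi_jx\|$ by at most $e^{-g_js}$. The minimax principle gives $\tan\varphi_k(t+s)\le e^{-g_js}\tan\varphi_k(t)$. Hence, almost everywhere,
$$g_j\sin\varphi_k\cos\varphi_k\le-\varphi_k' .$$
Each such term has integral at most $\pi/2$. Finally, $\sum_{j=1}^{n-1}\min\{j,n-j,p,n-p\}=p(n-p)$. □

**THEOREM 6.3.** *Along every geodesic (6.1),*
$$\mathrm{Var}\le\frac\pi2\big(p(n-p)+q(n-q)\big).$$
*For $p=q$ and every $n>p$, the constant $\pi p(n-p)$ is sharp.*

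*Proof.* The angles are the Euclidean angles between $e^{tH}A_0^{1/2}F$ and $e^{tH}A_0^{1/2}G$. Apply Lemma 3.1 to one subspace at a time on each interval of a partition, and then use Lemma 6.2.

For sharpness, put $m=n-p$ and $H=\operatorname{diag}(1,\dots,n)$. For large $R$, let the only nonzero entries of $F$ be
$$F_{j+l,\,j}=\exp\Big(-R\sum_{i=1}^l\big((p-j)m+i\big)\Big),\qquad1\le j\le p,\quad0\le l\le m,$$
and let $G=e^{-RH/2}F$. In column $j$ of $e^{R\tau H}F$, the ratio of entry $j+l$ to entry $j+l-1$ is $\exp\big(R(\tau-(p-j)m-l)\big)$.

Fix a noninteger $\tau$ and let $R\to\infty$. This column, normalized, tends to the coordinate vector with index $j+l_j$, where $l_j$ counts the $l\in\{1,\dots,m\}$ with $(p-j)m+l<\tau$. These indices are distinct, since $l_j$ is nondecreasing in $j$. The column-space thus tends to a coordinate subspace $\mathcal J(\tau)$, which exchanges one basis vector at each of $\tau=1,\dots,pm$. The column-space of $e^{R\tau H}G$ tends to $\mathcal J(\tau-\frac12)$.

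At $\tau=\frac34,\frac54,\frac74,\dots,pm+\frac34$, the largest angle therefore tends alternately to $0$ and $\pi/2$, starting and ending with $0$. Along this piece of the geodesic $e^{2R\tau H}$, the variation tends to $\pi pm$. □

**REMARK 6.1.** *Lemmas 3.1 and 6.2 also bound the total rotation in subspace iteration. For every symmetric positive definite $B$ and every $F$ of rank $p$,*
$$\sum_{i\ge0}\theta^I_{\rm sum}(B^iF,B^{i+1}F)\le\frac\pi2\,p(n-p),$$
*with no assumption on spectral gaps or on the starting subspace.*

## 7. Conclusion.

We have established the following.

- For independent Gaussian-perturbed bases and any scalar product fixed independently of the noise, every nontrivial sine and cosine is, with high probability, determined to high relative accuracy. The bound for each angle has optimal order and involves neither $A$ nor $n$.
- In the same model, the expected absolute condition number of a column-space has the exact supremum $\pi\beta_p/(2\sigma)$.
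- For an arbitrary random basis of full rank, the expected effect of a finite perturbation in the worst scalar product is determined, within a factor of two, by the smallest singular values of its square compressions.
- Along segments and geodesics of scalar products, the total variation of the angles is bounded in terms of dimensions alone. The bounds are sharp for $p=q$, with $n\ge2p$ in the case of segments.
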